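\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cut}{\operatorname{cut}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\En}{\mathcal{E}}

\title{Constant Factor Cut Sparsifiers Without\\ New Vertices Cannot Be Nowhere Dense}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every graph is spectrally similar to a graph of constant arboricity. We show that constant arboricity cannot be strengthened to bounded expansion or nowhere denseness, even if we preserve only cuts, allow any constant factor $K$, and allow any weighted graph on the same vertex set. For every $K$ and all sufficiently large $n$, we construct an $n$-vertex graph whose $K$-cut approximations all contain a subdivision, with paths of length $O(K^3)$, of a graph of average degree $n^{\Omega(1)}$. The path length has to grow polynomially with $K$: we show that every graph has an $O(b^2)$-spectral approximation, not necessarily a subgraph, in which any $j$ vertices span at most $(1+1/b)j$ edges.
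\end{abstract}

\section{Introduction}

Let $G$ and $H$ be graphs with positive edge weights on the same vertex set $V$, with Laplacians $L_G$ and $L_H$. We call $H$ a \textbf{$K$-spectral approximation} of $G$ if
\begin{equation}\label{approx}
x^TL_Gx\le x^TL_Hx\le K\,x^TL_Gx
\end{equation}
for every $x\in\mathbb{R}^V$, and a \textbf{$K$-cut approximation} if (\ref{approx}) holds for every $x\in\{0,1\}^V$. These notions come from Spielman and Teng \cite{ST04} and from Bencz\'ur and Karger \cite{BK96}. The edges of $H$ need not be edges of $G$.

Batson, Spielman, and Srivastava proved in \cite{BSS12} that $O(n)$ edges suffice for any constant $K>1$. Chu, Cohen, Pachocki, and Peng proved in \cite{CCPP18}, using the solution of the Kadison-Singer problem \cite{MSS15}, that $H$ can be given constant arboricity. Thus every subgraph of $H$ is sparse, which they use to speed up cut queries.

In the theory of sparse graphs \cite{NO12}, the next step after constant arboricity is \textbf{bounded expansion}. It asks that subgraphs remain sparse when disjoint paths of bounded length are replaced by edges. \textbf{Nowhere denseness} asks only that large cliques cannot be formed in this way. These notions cover the graphs of bounded degree, the graphs with an excluded topological minor, and the graphs of bounded queue or stack number. They support much stronger algorithms than arboricity does, such as first-order model checking in almost linear time \cite{GKS17}.

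Our main result is that sparsifiers cannot take this step. For every integer $K\ge1$ and every $n\ge 2^{CK^2}$, where $C$ is an absolute constant, we give an explicit unweighted $n$-vertex graph with the following property (Theorem \ref{main}). Each of its $K$-cut approximations contains a subdivision of a graph of average degree $n^{\Omega(1)}$, with paths of length $O(K^3)$. If the exponent of $n$ is allowed to depend on $K$, then paths of length $O(K^2)$ suffice, and paths of length $O(K)$ suffice for spectral approximations.

The closest earlier result that we know of is the rigidity lemma of Carlson, Kolla, Srivastava, and Trevisan \cite{CKST19}. They showed that two $d$-regular graphs with a common bipartition, whose cuts agree to within $1\pm c/\sqrt d$ for a small constant $c$, share many edges. That result and the lower bounds of \cite{ACK16,ST18,CST22} concern factors close to $1$. For a large constant factor, stars rule out bounded degree and expanders rule out sublinear separators, but neither rules out bounded expansion. Subdivided cliques do not rule it out for cuts either. Delete one edge from each path, join the ends of the path directly, and replace the resulting clique by a weighted expander. This changes cuts by a constant factor and leaves a graph of bounded degree with paths attached.

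Our graph consists of many hypercubes that are weakly attached to a common set of hubs. The coordinate cuts of a cube are sparse, and they force most vertices of $H$ to be close to a hub that resembles their original hubs. Sets of small diameter in a cube expand, and they force $H$ to contain short paths that travel far within a cube. The hubs at the two ends of such a path reveal much about which cube it lies in, so the paths must join many different pairs of hubs. Hardt, Srivastava, and Tulsiani \cite{HST12} used $\ell_1$ embeddings in a related way, to rule out \emph{dense} cut approximations. Our construction was suggested by the non-amenable $\ell_1$-embeddable graphs of \cite{AGS12} and by the wall structures on wreath products in \cite{CSV12}.

We also show that the path length must grow polynomially with $K$. Every graph has an $O(b^2)$-spectral approximation in which any $j$ vertices span at most $(1+1/b)j$ edges, and the exponent $2$ is optimal (Section \ref{sec:upper}). This is the trade-off that \cite{BSS12} gives for the total number of edges; see also \cite{JS21}. Unlike theirs, our approximation is not a subgraph. As an application, the best factor achievable by graphs of exponential expansion lies between $\Omega(\log^{1/3}n)$ and $O(\log^2n)$, for both cut and spectral approximation.

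\section{Preliminaries}

\subsection{Cuts, Energy, and Effective Resistance}

We write $c_e$ for the weight, or conductance, of an edge $e$, and we merge parallel edges. The weight of the edges leaving $S$ is $\cut_G(S)$. The weighted degree of $v$ is $\cut_G(\{v\})$, and $\vol_G(S)$ is the sum of the weighted degrees in $S$. For $p\in\{1,2\}$ and $f:V\to\mathbb{R}$, let
\[
\En^p_G(f)=\sum_{e=uv}c_e|f(u)-f(v)|^p .
\]
Then $\En^2_G(f)=f^TL_Gf$, and
\begin{equation}\label{coarea}
\En^1_G(f)=\int_{-\infty}^{\infty}\cut_G(\{f>\theta\})\,d\theta .
\end{equation}
Hence every $K$-cut approximation $H$ of $G$ satisfies $\En^1_G\le\En^1_H$.

For $e=uv$ let $\chi_e=\mathbf{1}_u-\mathbf{1}_v$. If $A$ is a Laplacian and $u,v$ lie in the same component of its graph, their effective resistance is $R_e(A)=\chi_e^TA^+\chi_e$. It is infinite otherwise. We use the standard fact that $A\succeq A'$ implies $R_e(A)\le R_e(A')$.

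\subsection{Uniform Sparsity and Short Subdivisions}

\begin{definition}
As in \cite{CCPP18}, a graph is \textbf{$c$-uniformly sparse} if any $j$ of its vertices span at most $cj$ edges.
\end{definition}

\begin{definition}
An \textbf{$r$-subdivision} of a simple graph $Q$ is obtained by replacing its edges by internally disjoint paths with at most $r$ edges each. We write $\nabla_r(H)$ for the maximum of $|E(Q)|/|V(Q)|$ over all $Q$ such that $H$ contains an $r$-subdivision of $Q$. Weights are ignored.
\end{definition}

Up to indexing, $\nabla_r$ is the topological greatest reduced average density of \cite{NO12}. Note that $\nabla_1(H)$ is the least $c$ for which $H$ is $c$-uniformly sparse. It is within a constant factor of the arboricity.

\begin{definition}
A class of graphs has \textbf{bounded expansion} if $\nabla_r$ is bounded on the class for each $r$. It is \textbf{nowhere dense} if for each $r$ there is a $t$ such that no member contains an $r$-subdivision of the $t$-vertex clique.
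\end{definition}

\subsection{The Cubes and Hubs Graph}\label{sec:graph}

Fix integers $K\ge1$ and $q\ge2^{64}$, and put
\[
D=(64K)^2,\qquad d=16D=2^{16}K^2,\qquad k=\frac{d}{32K}=2^{11}K .
\]
A \textbf{table} is an array $z=(z_{i,a})$ with $i\in[d]$, $a\in\{0,1\}$ and entries in $[q]$. A \textbf{label} is a word of length $d$ over the alphabet $\{0,1\}\times[q]$. The graph $G_{K,q}$ is built as follows.

\begin{itemize}
\item For each table $z$, take a copy of the $d$-dimensional hypercube, called the \textbf{cube} of $z$. Its vertices are the pairs $(z,y)$ with $y\in\{0,1\}^d$. Give $(z,y)$ the label
\[
\big((y_1,z_{1,y_1}),\dots,(y_d,z_{d,y_d})\big).
\]
\item For each label, take $k$ new vertices with that label, called \textbf{hubs}. Join each hub to all cube vertices with the same label. These edges are the \textbf{spokes}.
\end{itemize}

The graph is unweighted, but it is convenient to scale all weights to $1/d$. The cube edges at a cube vertex then have total weight $1$, and its spokes have total weight $1/(32K)$. Let $U$ be the set of cube vertices and $X$ the set of hubs, so that
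\[
N:=|U|=2^dq^{2d},\qquad |X|=k2^dq^d .
\]
Let $\rho(u,v)$ be the Hamming distance between the labels of $u$ and $v$. It satisfies the triangle inequality. It equals $0$ on spokes, and within a cube it equals the usual Hamming distance $|y-y'|$.

\section{The Main Result}

We begin with four lemmas. Throughout, $G=G_{K,q}$ and $H$ is a $K$-cut approximation of $G$. Put $p=1$ and $s=D$. If $H$ is a $K$-spectral approximation, we may instead put $p=2$ and $s=64K$. In both cases,
\begin{equation}\label{cases}
\En_G^p\le\En_H^p,\qquad s^p=D,\qquad s\ge64K .
\end{equation}

\begin{lemma}\label{budget}
\textit{(The weight available to $H$)}
\begin{enumerate}
\item[(a)] In $H$, each cube vertex has weighted degree at most $2K$, and each hub has weighted degree at most $N/(32|X|)$.
\item[(b)] The edges of $H$ that do not lie within a single cube have total weight at most $N/32$.
\item[(c)] $\sum_{e\in E(H)}c_e(1+\rho(e))\le2KN$.
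\end{enumerate}
\end{lemma}

\begin{proof}
For any partition of the vertices, the weight of the edges between parts is half the sum of the cuts of the parts. It is therefore at most $K$ times as large in $H$ as in $G$.

The spokes have total weight $N/(32K)$, shared equally among the hubs. The cuts around single vertices give (a). The partition into cubes and single hubs gives (b). For (c), add up the bounds for $d+1$ partitions: the partition into single vertices and, for each $i\in[d]$, the partition by the $i$th letter of the label. An edge $e$ crosses $1+\rho(e)$ of them. The corresponding sum in $G$ is $2\cdot N/2+N/(32K)\le2N$.
\end{proof}

\begin{lemma}\label{near}
\textit{(Most cube vertices are near a hub with a similar label)} Let $B$ be a set of vertices with $\vol_H(B)\le N/(2^{11}K)$. There is a set $W\subseteq U\setminus B$ with
\[
|U\setminus W|\le N/8,\qquad \cut_H(U\setminus W)\le N/8,
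\]
that has the following property. Each $u\in W$ is joined to a hub $a(u)$ with $\rho(u,a(u))\le D$ by a path in $H-B$ that has at most $s$ edges and contains no other hub.
\end{lemma}

\begin{proof}
Give each edge $e$ of $H$ the length $\ell(e)=(1+\rho(e))^{1/p}$. For $v\notin B$, let $\phi(v)\in[0,\infty]$ be the distance from $v$ to $X\setminus B$ in $H-B$, and put $f(v)=\min\{1,\phi(v)/s\}$. Put $f=0$ on $B\cap X$ and $f=1$ on $B\cap U$.

The function $f$ changes by at most $\ell(e)/s$ across an edge $e$ that avoids $B$, and by at most $1$ across any edge. Lemma \ref{budget}(c) and (\ref{cases}) give
\begin{align}
\En^p_H(f)&\le\frac{2KN}{D}+\vol_H(B)\le\frac{N}{2^{10}K},\label{energyp}\\
\En^1_H(f)&\le\frac{2KN}{s}+\vol_H(B)\le\frac{N}{16}.\label{energy1}
\end{align}
Since $f$ vanishes on all hubs, the spokes alone show that
\[
\frac1{32K}\sum_{u\in U}f(u)^p\le\En^p_G(f)\le\En^p_H(f).
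\]
By (\ref{energyp}) we get $\sum_u f(u)^p\le N/32$, so at most $N/8$ vertices have $f>1/2$. By (\ref{coarea}) and (\ref{energy1}), some $\theta\in(1/2,1)$ has $\cut_H(\{f>\theta\})\le N/8$. Let $W=\{u\in U:f(u)\le\theta\}$. Then $U\setminus W=\{f>\theta\}$, and both stated bounds hold.

If $u\in W$, then $u\notin B$ and $\phi(u)<s$. Take a shortest path from $u$ to $X\setminus B$ in $H-B$, and let $a(u)$ be its end. The path contains no other hub. It has at most $s$ edges because $\ell\ge1$. Summing along it gives
\[
\rho(u,a(u))\le\sum_e\ell(e)^p\le\Big(\sum_e\ell(e)\Big)^p\le D.\qedhere
\]
\end{proof}

\begin{lemma}\label{far}
\textit{(Short paths that travel far)} Let $W$ be as in Lemma \ref{near}. For at least $\frac38q^{2d}$ tables $z$, there is a path in $H$ with at most $2^{23}K^3$ edges, all of whose vertices lie in $W$ and in the cube of $z$, and whose ends $u,u'$ have $\rho(u,u')>d/4$.
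\end{lemma}

\begin{proof}
We partition $W$ into clusters by ball growing \cite{Awe85}, one cube at a time. Consider the subgraph of $H$ induced by the vertices of $W$ in this cube that are not yet clustered. Pick one of its vertices, and let $S_j$ be the set of vertices within $j$ edges of it in this subgraph. Make $S_j$ a cluster for the first $j$ with
\[
|S_{j+1}|\le\Big(1+\frac1{64K}\Big)|S_j|,
\]
and repeat. We have $2^d\ge|S_j|\ge2^{j/(64K)}$. Hence any two vertices of a cluster are joined within it by a path with at most $128Kd=2^{23}K^3$ edges.

The edges from $S_j$ to later clusters of the same cube end in $S_{j+1}\setminus S_j$. By Lemma \ref{budget}(a), they have weight at most $|S_j|/32$. So the edges between clusters of a common cube have total weight at most $N/32$. Any other edge that leaves a cluster either leaves its cube or ends in $U\setminus W$. Summing over the clusters $S$,
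\begin{equation}\label{clusters}
\sum_S\cut_H(S)\le2\cdot\frac N{32}+2\cdot\frac N{32}+\frac N8=\frac N4 .
\end{equation}

Call a cluster $S$ \emph{narrow} if its $\rho$-diameter is at most $d/4$. Fix a vertex $u_0$ of a narrow cluster, and charge each edge of $G$ inside $S$ to its end that is farther from $u_0$. A vertex $u$ is charged at most $\rho(u,u_0)\le d/4$ times. Thus $S$ spans at most $d|S|/4$ cube edges, and at least $d|S|/2$ cube edges leave it. This gives $\cut_H(S)\ge\cut_G(S)\ge|S|/2$.

By (\ref{clusters}), the narrow clusters cover at most $N/2$ vertices. Since $|W|\ge7N/8$, the other clusters cover at least $3N/8$ vertices, and so they meet at least $3/8$ of the cubes. Each of them contains a path of the required kind.
\end{proof}

Say that an ordered pair of hubs $(x,x')$ \textbf{fits} a table $z$ if the cube of $z$ has vertices $u,u'$ with
\[
\rho(u,u')>d/4,\qquad\rho(u,x)\le D,\qquad\rho(u',x')\le D .
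\]

\begin{lemma}\label{fit}
\textit{(Two hubs reveal much of a table)} A pair of hubs fits at most $4^dq^{7d/8}$ tables.
\end{lemma}

\begin{proof}
Suppose that $(x,x')$ fits $z$ by way of $u=(z,y)$ and $u'=(z,y')$. Let $J$ be the set of coordinates where the labels of $u$ and $x$ agree, and define $J'$ likewise. There are at most $4^d$ possibilities for $(J,J')$.

The labels of $u$ and $u'$ together record the positions and values of $d+|y-y'|>5d/4$ distinct entries of $z$. All but at most $2D=d/8$ of these can be read from $x,x',J,J'$. At most $2d-9d/8=7d/8$ entries remain to be chosen.
\end{proof}

\begin{theorem}\label{main}
Let $K\ge1$ and $n$ be integers with $\log_2n\ge2^{24}K^2$. There is an unweighted $n$-vertex graph $G$ such that every $K$-cut approximation $H$ of $G$ satisfies
\[
\nabla_r(H)\ge\frac{n^{1/(64m)}}{258K},\qquad\text{where }m=\Big\lceil\frac{2^{24}K^3}{r}\Big\rceil,
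\]
for all integers $r\ge2^{14}K^2$. If $H$ is a $K$-spectral approximation, this holds for all integers $r\ge2^8K$.
\end{theorem}

\begin{proof}
Let $q=\lfloor n^{1/(3d)}\rfloor$. Then $q\ge2^{64}$ and $N+|X|\le q^{3d}\le n\le q^{4d}$. Let $G$ be $G_{K,q}$ padded with isolated vertices. These are isolated in $H$ too, and we ignore them.

In both cases the assumption on $r$ says that $r\ge4s$. Since $\nabla_r$ is nondecreasing in $r$, we may assume that $r\le2^{24}K^3$. Put $t=\nabla_r(H)$. Then $t\ge1/2$, because $H$ has an edge. It is enough to prove that
\begin{equation}\label{goal}
(258Kt)^m\ge q^{d/16},
\end{equation}
so we may also assume that $t\le q^{d/16}$.

Consider the paths in $H$ with at most $r$ edges that join two distinct hubs and have all interior vertices in $U$. Choose a maximal family of such paths with disjoint interiors and distinct unordered pairs of ends. Let $Q$ be the simple graph on $X$ whose edges are these pairs. Then $H$ contains an $r$-subdivision of $Q$, so $|E(Q)|\le t|X|$.

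Let $B_1$ be the set of interior vertices of the chosen paths. Let $B_2$ be the set of hubs of degree more than $256Kt$ in $Q$. Then $|B_1|\le rt|X|$ and $|B_2|\le|X|/(128K)$. We have $2^{13}K^2rk\le d^3\le q^{d/2}$, so Lemma \ref{budget}(a) gives
\[
\vol_H(B_1)\le\frac{2Krtk}{q^d}\,N\le\frac N{2^{12}K},
\qquad
\vol_H(B_2)\le\frac N{2^{12}K}.
\]
We can therefore apply Lemmas \ref{near} and \ref{far} with $B=B_1\cup B_2$.

Take a table $z$ and a path given by Lemma \ref{far}. Since $r-2s\ge r/2$, we can choose vertices $u_0,\dots,u_m$ along the path, possibly with repetitions, so that $u_0,u_m$ are its ends and consecutive ones are at most $r-2s$ edges apart. The pair $(a(u_0),a(u_m))$ fits $z$.

The hubs $a(u_{j-1})$ and $a(u_j)$ are joined by a walk through $u_{j-1}$ and $u_j$ that has at most $r$ edges and has all interior vertices in $U\setminus B_1$. If these hubs are distinct, the walk contains a path between them. By maximality of the family, they are then adjacent in $Q$. So $a(u_m)$ is reached from $a(u_0)$ in $m$ steps, each of which stays in place or follows an edge of $Q-B_2$.

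At most $|X|(256Kt+1)^m\le|X|(258Kt)^m$ ordered pairs of hubs are related in this way. Together they fit at least $\frac38q^{2d}$ tables. By Lemma \ref{fit},
\[
\frac38\,q^{2d}\le k2^dq^d\cdot(258Kt)^m\cdot4^dq^{7d/8}.
\]
Since $8k/3\le2^d$ and $q\ge2^{64}$, we obtain $(258Kt)^m\ge16^{-d}q^{d/8}\ge q^{d/16}$. This is (\ref{goal}).
\end{proof}

\begin{corollary}\label{nowhere}
For all integers $K,t\ge1$ there is an unweighted graph whose $K$-cut approximations all contain an $O(K^3)$-subdivision of the $t$-vertex clique. The implied constant is absolute. Hence no nowhere dense class, and in particular no class of bounded expansion, contains a $K$-cut approximation of every graph for any fixed $K$.
\end{corollary}

\begin{proof}
Jiang \cite{Jia11} proved the following for $0<\epsilon<1/2$ and $n'$ large in terms of $t$ and $\epsilon$. Every graph with $n'$ vertices and at least $(n')^{1+\epsilon}$ edges contains a subdivision of the $t$-vertex clique in which each edge is subdivided fewer than $10/\epsilon$ times.

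Apply Theorem \ref{main} with $r=2^{24}K^3$ and $n$ large. It gives an $r$-subdivision of a graph $Q$ with $|E(Q)|\ge n^{1/65}|V(Q)|$. Necessarily $n^{1/65}\le|V(Q)|\le n$, so Jiang's theorem applies to $Q$ with $\epsilon=1/65$.
\end{proof}

\section{Uniform Sparsity Close to One}\label{sec:upper}

We now show that a factor $K$ suffices to avoid dense subdivisions with paths of length up to a constant times $\sqrt K$. We build a union of disjoint paths that is dominated by $G$, scale it up, and sparsify $G$ relative to it. Sparsifying relative to a scaled backbone is familiar from ultrasparsifiers \cite{KMST10}. The first two lemmas extend the two steps of \cite{CCPP18}: sampled edges have large leverage scores, and small sets have small total leverage.

\begin{lemma}\label{round}
Let $v_e$ be nonzero vectors with $\sum_ev_ev_e^T\preceq I$, and let $\epsilon>0$. There are $\xi_e\ge0$ such that $\|\sum_e(\xi_e-1)v_ev_e^T\|\le\epsilon$, and $\xi_e\|v_e\|^2\ge\epsilon^2/16$ whenever $\xi_e>0$.
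\end{lemma}

\begin{proof}
Kyng, Luh, and Song \cite[Theorem 1.4]{KLS20} proved that independent real random variables $\xi_e$ with finite support have an outcome with
\[
\Big\|\sum_e(\xi_e-\mathbb{E}\xi_e)v_ev_e^T\Big\|\le4\Big\|\sum_e\operatorname{Var}(\xi_e)\,\|v_e\|^2\,v_ev_e^T\Big\|^{1/2}.
\]
Put $p_e=\min\{1,16\|v_e\|^2/\epsilon^2\}$. Let $\xi_e=1/p_e$ with probability $p_e$, and $\xi_e=0$ otherwise. Then $\mathbb{E}\xi_e=1$ and $\operatorname{Var}(\xi_e)\|v_e\|^2\le\epsilon^2/16\le\|v_e\|^2/p_e$.
\end{proof}

\begin{lemma}\label{foster}
\textit{(Total leverage among a few clusters)} Let $A$ be a Laplacian and $F$ a weighted edge set with $L_F\preceq\alpha A$. Suppose that the ends of the edges of $F$ are covered by $j$ sets, each of effective resistance diameter at most $\beta$ in $A$. Then
\[
\sum_{e\in F}c_eR_e(A)\le\alpha j+4\beta\sum_{e\in F}c_e .
\]
\end{lemma}

\begin{proof}
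Let $\psi_e=(A^+)^{1/2}\chi_e$, so that $\|\psi_e\|^2=R_e(A)$. Pick a vertex $v$ in each set, and let $\Pi$ be the orthogonal projection onto the span of the $j$ vectors $(A^+)^{1/2}\mathbf{1}_v$. Since $\sum_ec_e\psi_e\psi_e^T\preceq\alpha I$, we have $\sum_ec_e\|\Pi\psi_e\|^2\le\alpha j$. Moving the ends of $e$ to the chosen vertices shows that $\|(I-\Pi)\psi_e\|\le2\sqrt\beta$. Add the two contributions.
\end{proof}

Put $M=2^{12}$. Suppose that the weights of $G$ lie in $\{1,M,\dots,M^{i^*}\}$, and let $G_{\ge i}$ be the spanning subgraph formed by the edges of weight at least $M^i$.

A \textbf{string system} consists of a partition of $V$ into ordered lists, called \textbf{strings}, for each level $i=0,\dots,i^*+1$. The strings at level $i^*+1$ are single vertices, and each string at level $i$ is a concatenation of strings at level $i+1$. A \textbf{link} $g$ is a pair of consecutive vertices of a string, and $\lambda(g)$ is the highest level at which it occurs. The \textbf{mass} of a string $S$ at level $i$ is
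\[
\mu_i(S)=\sum_{g\text{ a link of }S}2^{i-\lambda(g)} .
\]
If $S$ is the concatenation of the strings $S'$, then
\begin{equation}\label{mass}
\mu_i(S)+1=\sum_{S'}\big(1+\tfrac12\mu_{i+1}(S')\big).
\end{equation}

\begin{lemma}\label{strings}
For such a graph $G$ and any $h\ge1$, there are a string system and Laplacians $P_i$, supported on the links at level $i$, with the following properties.
\begin{enumerate}
\item[(a)] $\sum_iP_i\preceq32L_G$.
\item[(b)] The links of a string $S$ at level $i$ have total resistance at most $40\min\{h,\mu_i(S)\}/M^i$ in $P_i$.
\item[(c)] A string $S$ at level $i$ lies in one component of $G_{\ge i}$. Either it is the whole component or $\mu_i(S)\ge h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $P_{i^*+1}=0$. Suppose that level $i+1$ is built, and call its strings \emph{old}. Weight their links by $P_{i+1}/16$. Add a set $F_i$ of edges of $G_{\ge i}$, each reweighted to $M^i$, to obtain a forest $T$ with the same components as $G_{\ge i}$. Define the length of an edge of $T$ to be $M^i$ times its resistance. The edges of $F_i$ have length $1$. By (b), an old string has length
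\[
\ell(S')\le\tfrac14\min\{h,\mu_{i+1}(S')\}.
\]

Root a component of $T$. Every old string in it, except the one containing the root, has a parent edge in $F_i$. Give the parent edge of $S'$ the \emph{load} $1+\ell(S')$, and give each link a load equal to its length. No load exceeds $3h$.

If the total load is less than $3h$, the component forms a single piece. Otherwise we split it into edge-disjoint subtrees, called pieces, with loads in $[3h,9h]$. To do so, take a lowest vertex with load at least $3h$ below it. One branch at this vertex, or a union of branches, has load in $[3h,6h)$. Remove it and repeat. Add the final remainder to the last piece.

Assign each old string to the piece containing its parent edge, and assign the string of the root to a piece containing the root. For each piece, let $\widehat T$ be the tree formed by the piece and its assigned strings. Order these strings by the time at which a depth-first tour of $\widehat T$ first reaches their first vertices. Concatenate them to form a string $S$ at level $i$.

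If the component has load less than $3h$, then $S$ is the whole component. By (\ref{mass}), the length of $\widehat T$ is then at most $\min\{3h,\mu_i(S)\}$. Otherwise, the length of $\widehat T$ is at most the load of the piece plus the length of the string of the root, so it is at most $10h$. Every old string with a link in the piece is assigned to it, except possibly the one containing the top vertex of the piece. Summing over the assigned strings,
\[
3h\le h+\sum_{S'}(1+2\ell(S'))\le h+\mu_i(S)+1 .
\]
So $\mu_i(S)\ge h$, which proves (c). In both cases $\widehat T$ has length at most $10\min\{h,\mu_i(S)\}$.

We route each link of $S$ along a walk in $\widehat T$. An old link is routed along itself. A new link is routed backwards through the preceding old string and then along the tour. These walks use each edge of $\widehat T$ at most four times in total. Define $P_i$ by giving each link the total resistance of its walk. This proves (b).

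Each edge of $T$ lies in at most two of the trees $\widehat T$. The Cauchy-Schwarz inequality along each walk therefore gives
\[
P_i\preceq8L_T=\tfrac12P_{i+1}+8L_{F_i}.
\]
An edge of weight $M^j$ can belong to $F_i$ only for $i\le j$, so $\sum_iL_{F_i}\preceq2L_G$. Summing over $i$ proves (a).
\end{proof}

\begin{theorem}\label{upper}
For every integer $b\ge1$, every weighted graph has an $O(b^2)$-spectral approximation, not necessarily a subgraph, that is $(1+1/b)$-uniformly sparse.
\end{theorem}

\begin{proof}
We may assume that $G$ is connected and has an edge. Apply Lemma \ref{round} with $\epsilon=1/2$ to the vectors $\sqrt{c_e}\,(L_G^+)^{1/2}\chi_e$, round the new weights down to powers of $M$, and rescale. At the cost of a constant factor, we may thus assume that the weights lie in $\{1,\dots,M^{i^*}\}$ and that
\[
c_eR_e(L_G)\ge\gamma:=\frac1{96M}\quad\text{for every edge }e .
\]
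Apply Lemma \ref{strings} with an integer $h$ to be chosen later. All constants below are absolute. We write $A\asymp A'$ if each matrix is at most a constant times the other. Let $E_i$ be the set of edges of weight $M^i$. In the first two steps we fix $i$, and all strings are at level $i$.

\emph{Step 1: each string owns $O(h)$ edges.} Let $F\subseteq E_i$ have all its ends in $j$ strings. Cut each string into $O(h)$ intervals of resistance at most $\gamma/(256M^i)$ in $P_i$. By Lemma \ref{strings}(a), these have resistance diameter at most $\gamma/(8M^i)$ in $G$. Lemma \ref{foster} gives $\gamma|F|\le O(hj)+\gamma|F|/2$. So $|F|\le C_1hj$ for an integer constant $C_1$. By Hall's theorem, we can give each $e\in E_i$ an owner $o(e)$, a string containing an end of $e$, so that no string owns more than $C_1h$ edges.

Let $P_S$ be the part of $P_i$ on a string $S$. By Lemma \ref{strings}(b),
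\begin{equation}\label{osc}
M^i(f(u)-f(v))^2\le40h\,f^TP_Sf\qquad\text{for all }u,v\in S .
\end{equation}
Hence the edges of $E_i$ that lie within single strings have Laplacian at most $O(h^2)P_i$. Let $E_i'$ consist of the other edges of $E_i$. Then
\[
A:=L_{E_i'}+h^2P_i\asymp L_{E_i}+h^2P_i .
\]

\emph{Step 2: each string owns $O(1)$ edges.} Add one new coordinate for each string. For $e\in E_i'$, let
\[
v_e=\frac1{\sqrt2}\left(M^{i/2}(A^+)^{1/2}\chi_e\ \oplus\ \frac{\mathbf{1}_{o(e)}}{\sqrt{C_1h}}\right).
\]
Since $(x\oplus y)(x\oplus y)^T\preceq2(xx^T\oplus yy^T)$, we have $\sum_ev_ev_e^T\preceq I$. Apply Lemma \ref{round} with $\epsilon=1/4$. Call the edges with $\xi_e>0$ \emph{chords}, give them the weights $\xi_eM^i$, and let $L_i'$ be their Laplacian. The two diagonal blocks of the error give
\begin{equation}\label{blocks}
\tfrac12A\preceq L_i'+h^2P_i\preceq\tfrac32A,
\qquad
\sum_{o(e)=S}\xi_e\le\tfrac32C_1h\quad\text{for each }S .
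\end{equation}
Let $F$ be a set of chords with all its ends in $j$ strings. Then $\sum_{e\in F}\xi_e\le\frac32C_1hj$. Each string has resistance diameter at most $40/(hM^i)$ in $A$. By Lemmas \ref{round} and \ref{foster},
\[
\frac{|F|}{128}\le2\sum_{e\in F}\xi_e\|v_e\|^2\le\frac32j+\Big(\frac{160}h+\frac1{C_1h}\Big)\sum_{e\in F}\xi_e=O(j).
\]
By Hall's theorem, we can choose new owners so that each string owns at most $C_2$ chords, for an integer constant $C_2\ge1$. Each chord has weight $O(hM^i)$ by (\ref{blocks}). Its owner is not a whole component of $G_{\ge i}$, and so has mass at least $h$.

\emph{Step 3: spacing the chords.} Set $h=4C_2b$. Divide the links of each string at level $0$ into consecutive \emph{segments} of $b$ links, followed by a remainder of fewer than $b$ links.

Each link contributes at most $1$ to the mass of a string. So the segments that lie entirely within an owner contribute at least $h-2b\ge2C_2b$ to its mass. Over all levels together, a segment contributes at most $2b$ to the masses of strings. It follows that any $j$ owners, from any levels, contain at least $C_2j$ distinct segments between them. By Hall's theorem, we can assign distinct segments to all chords of all levels, each within the owner of its chord.

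For each chord, move the end that lies in its owner to the last vertex of its segment. Let $L_i''$ be the Laplacian of the moved chords of level $i$. By (\ref{osc}) and the bounds on the number and weight of the chords,
\[
L_i''\preceq2L_i'+O(h^2)P_i,\qquad L_i'\preceq2L_i''+O(h^2)P_i .
\]
Define $H$ by $L_H=\sum_i(L_i''+h^2P_i)$. Then $L_H\asymp L_G+h^2\sum_iP_i$, and the right side lies between $L_G$ and $(1+32h^2)L_G$. After rescaling, $H$ is an $O(b^2)$-spectral approximation.

It remains to count edges. Charge each chord to the last vertex of its segment. For the $j$th link of a segment or a remainder, charge $j/b$ to its earlier end and $1-j/b$ to its later end. No vertex is charged more than $1+1/b$, so $H$ is $(1+1/b)$-uniformly sparse.
\end{proof}

\begin{corollary}\label{shallow}
For every integer $r\ge1$, every weighted graph has an $O(r^2)$-spectral approximation $H$ with $\nabla_r(H)\le2$.
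\end{corollary}

\begin{proof}
Apply Theorem \ref{upper} with $b=2r$. An $r$-subdivision of $Q$ in $H$ has $j\le(r-1)|E(Q)|$ subdividing vertices, and $|E(Q)|+j\le(1+1/b)(|V(Q)|+j)$. Hence $|E(Q)|/|V(Q)|\le(2r+1)/(r+1)$.
\end{proof}

\begin{theorem}
Let $n\ge b^2$. If the $n$-vertex clique has a $(1+1/b)$-uniformly sparse $K$-spectral approximation $H$, then $K=\Omega(b^2)$.
\end{theorem}

\begin{proof}
We may assume that $b\ge6$. Scale the clique so that its quadratic form is $\sum_v(f(v)-\bar f)^2$, where $\bar f$ is the mean of $f$. Then $H$ is connected and has weighted degrees at most $K$.

If $H$ has at most one cycle, we can delete at most two vertices so that every component has at most $n/2$ vertices. Some union of components has size between $n/4$ and $n/2$. Its cut is at most $2K$ in $H$ and at least $n/8$ in the clique, so $K\ge n/16$.

Otherwise, delete leaves for as long as possible. What remains has $n'$ vertices and $n'+j$ edges, where $1\le j\le n'/b$. It is a subdivision of a multigraph of minimum degree at least $3$, which has at most $3j$ edges. One of these edges corresponds to a path, possibly closed, with $\ell\ge b/3$ edges. Let $f$ be $\min\{i,\ell-i\}$ at the $i$th vertex of this path, zero at the other remaining vertices, and constant across each deleted edge. The form of $H$ at $f$ is at most $K\ell$, and that of the clique is $\Omega(\ell^3)$.
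\end{proof}

\section{Applications to Classes of Exponential Expansion}

For a fixed $a\ge2$, let $\mathcal{C}_a$ be the class of graphs with $\nabla_r\le a^r$ for all $r\ge1$. Every class of bounded queue number or bounded stack number is contained in some $\mathcal{C}_a$ \cite{NOW12}, so the lower bound below applies to these classes too.

\begin{corollary}
Let $K_a(n)$ be the least integer $K$ such that every weighted $n$-vertex graph has a $K$-cut approximation in $\mathcal{C}_a$. For fixed $a\ge2$,
\[
\Omega(\log^{1/3}n)\le K_a(n)\le O(\log^2n).
\]
The same bounds hold for spectral approximation.
\end{corollary}

\begin{proof}
Let $K=K_a(n)$. If $\log_2n<2^{24}K^2$, the lower bound holds. Otherwise, Theorem \ref{main} with $r=2^{24}K^3$ gives $a^r\ge n^{1/64}/(258K)$, and so $K^3=\Omega(\log n)$.

For the upper bound, apply Corollary \ref{shallow} with $r_0=\lceil\log_2n\rceil$. Then $\nabla_r(H)\le2$ for $r\le r_0$, and $\nabla_r(H)\le n\le2^r$ for $r>r_0$. The lower bound was proved for cuts and the upper bound for quadratic forms, so both hold for either notion.
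\end{proof}

\section{Final Note}

Theorem \ref{main} needs a restriction on the vertex set. Suppose that any number of new vertices is allowed, and that a cut is measured by its cheapest extension to them. Then replacing every edge by a path of $n$ edges of the same weight preserves all cuts and gives a class of bounded expansion.

We have not determined the exact path length at which a factor $K$ forces subdivisions of unbounded density. It lies between $\Omega(\sqrt K)$ and $O(K)$ for spectral approximation, and between $\Omega(\sqrt K)$ and $O(K^2)$ for cut approximation. We leave both exponents open.

\end{document}
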